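# Sharp Oracle Inequalities for Tuning Hyperparameters in Clustering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering algorithm run over a grid of hyperparameters returns a list of partitions, with no labels to say which is best. Fan, Yue, Sarkar and Wang proposed keeping the partition with the largest trace criterion (MATR), and proved weak consistency when the signal is strong. In this paper, we show that the same rule satisfies an oracle inequality. In stochastic blockmodels and Gaussian mixtures with signal-to-noise ratio $I$, its loss is at most $1+\eta$ times that of the best candidate, plus $e^{-c\eta^2I}$, simultaneously for all data-dependent lists. With $r$ clusters and size ratio $\alpha$, this requires only $\eta^2I\gtrsim\alpha+\log r$, and neither term can be dropped. For Gaussian mixtures in any dimension we find the exact trade-off: the remainder $e^{-(x^2-o(1))I}$ costs the leading constant $(1+x)/(1-x)$. A greedy refinement removes this trade-off. The guarantees extend to subgaussian mixtures and, with a trace penalty, to unknown $r$.

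## 1 Introduction

Most clustering algorithms take hyperparameters as input, such as the Lagrange multiplier of a semidefinite program (SDP), the bandwidth of a kernel, or the number of clusters. In supervised problems such choices are made by cross validation. Its usual justification is an oracle inequality, which says that the selected model is nearly as good as the best one tried. In clustering there are no labels to hold out, and the candidates depend on the same data that are used to compare them.

Fan, Yue, Sarkar and Wang (2019) proposed the max-trace rule MATR. Given a similarity matrix $\hat S=S+R$, it returns the candidate whose normalized clustering matrix $\hat X$ has the largest inner product with $\hat S$. Their main theorem assumes that $S$ is weakly assortative with gap $p_{\rm gap}$, and that some candidate has criterion at least $\langle S,X_0\rangle-\epsilon$, where $X_0$ is the truth. It concludes that

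$$\|\hat X-X_0\|_F^2\le\frac{2}{m\,p_{\rm gap}}\Big(\epsilon+\sup_{X\in\mathcal X_r}|\langle X,R\rangle|\Big),\tag{1}$$

where $m$ is the smallest cluster size and $\mathcal X_r$ is the set of clusterings with $r$ clusters.

The supremum remains in (1) even if the list contains the true clustering. The resulting error is therefore polynomial in the signal-to-noise ratio. As Fan et al. point out, a strongly consistent algorithm is only shown to be weakly consistent once it is tuned. For a blockmodel with $r$ comparable communities, with edge probabilities and gap of order $\rho$, their corollary needs $n\rho\gg r^4$ and $n\rho\gtrsim\log n$.

We replace (1) by a comparison with the best candidate, under a weaker assortativity condition (Theorem 1). Our contributions are as follows.

1\. We prove **oracle inequalities for MATR** that hold for all lists at once.

- (a) For blockmodels and subgaussian mixtures, the leading constant is $1+\eta$ and the remainder is exponentially small. In the blockmodel above, the requirement for fixed $\eta$ drops to $n\rho\gtrsim r\log r$, and tuning preserves exact recovery once $n\rho\gtrsim r\log n$.
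- (b) For Gaussian mixtures, we determine the exact trade-off between the leading constant and the exponent of the remainder. The lower bound needs only two candidates.

2\. We give **two extensions** of the rule.

- (a) Polynomially many greedy moves after MATR give leading constant $1+o(1)$ and the sharp exponent together.
- (b) A trace penalty selects $r$ and the other hyperparameters jointly, without data splitting.

### 1.1 Related Work

**Error rates of particular estimators:** Exponential rates are known for SDP relaxations (Fei and Chen, 2019; Giraud and Verzelen, 2019). Sharp exponents are due to Zhang and Zhou (2016) and Gao et al. (2017) for blockmodels, and to Lu and Zhou (2016) and Ndaoud (2022) for mixtures. Chen and Yang (2021) find the exact recovery threshold for Gaussian mixtures. A recent preprint (arXiv:2612.33677) gives sharp partial recovery bounds for an SDP with a growing number of Gaussian components. The exponents appearing below are thus not new. These results each analyze one estimator, and do not say how a criterion ranks imperfect clusterings.

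**Guarantees through the objective:** Meilă (2006) showed that a small $k$-means cost forces a clustering to be near the optimal one. The closest result to ours is that of Even, Giraud and Verzelen (2024). For balanced isotropic Gaussian mixtures, they prove that the global $k$-means optimum has error $e^{-cI}$ once $I\gtrsim\log r$. This is the special case of our setting in which the list contains every partition. We know of no earlier oracle inequality for this criterion over arbitrary lists.

One could instead compute a rate-optimal pilot clustering and choose the nearest candidate. That requires solving the clustering problem first. Even et al. give evidence that doing so is computationally hard in high dimension when $I\ll\min(r,m)$, up to logarithmic factors. Our guarantees reach into that range, and MATR evaluates only one inner product per candidate.

**Techniques:** Splitting the noise along the span of the true clusters, and controlling the linear part through its largest entries, follows Fei and Chen (2019) and Giraud and Verzelen (2019). Counting edges in small sets to handle sparse graphs is in the spirit of Feige and Ofek (2005). The greedy moves are those of Hartigan (1975), recently studied in high dimension by Lederman et al. (2026). Trace penalties were used within SDPs by Royer (2017) and by Yan, Sarkar and Cheng (2018).

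Section 2 gives the setup. Section 3 treats known $r$, Section 4 treats unknown $r$, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Preliminaries and Notations

### 2.1 Notations

The true clusters $C_1,\dots,C_r$, with $r\ge2$, partition $[n]$, and point $i$ has label $z_i$. Put $m_k=|C_k|$, $m=\min_km_k$ and $\alpha=\max_km_k/m$.

The normalized clustering matrix of a partition is $X=\sum_U\mathbf 1_U\mathbf 1_U^T/|U|$, where $U$ runs over its clusters. Thus $\operatorname{tr}X$ is the number of clusters. Let $\mathcal X_r$ be the set of these matrices with trace $r$, and let $X_0$ be the true one. For $X\in\mathcal X_r$, $\operatorname{err}(X)$ is the fraction of misclassified points under the best matching of labels.

For a matrix $M$, write $M(U,V)=\mathbf 1_U^TM\mathbf 1_V$, $M(U)=M(U,U)$ and $\|M\|_\infty=\max_{i,j}|M_{ij}|$. The identity matrix is $\mathrm{Id}$. The letters $C,c$ denote positive universal constants that may change between occurrences. In asymptotic statements $n\to\infty$, all parameters may depend on $n$, and "w.h.p." means with probability tending to one.

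### 2.2 Problem setup and motivation

We observe $\hat S=S+R$, where all three matrices are symmetric and $S$ is constant on each diagonal block $C_k\times C_k$.

**Pairwise assortativity:** Define

$$g_{kl}=\min_{i\in C_k,\,j\in C_l}\Big(\frac{S_{ii}+S_{jj}}2-S_{ij}\Big),\qquad g=\min_{k\ne l}g_{kl},\qquad\tau=mg.\tag{2}$$

We assume throughout that $g>0$. Weak assortativity asks that $p_{\rm gap}=\min_{z_i\ne z_j}(S_{ii}-S_{ij})$ be positive. This is more restrictive, since $g\ge p_{\rm gap}$. We write $G_{ij}=g_{z_iz_j}$ and $g_l(U)=\sum_{i\in U}g_{z_il}$.

**Loss:** Let $D(X)=\langle S,X_0-X\rangle$ and $L(X)=D(X)/(2ng)$. Lemma 11 shows that for $X\in\mathcal X_r$,

$$\|X-X_0\|_F^2\le\frac{4n}mL(X),\qquad \max\Big\{\frac1{4\alpha},\,1-\frac{D(X)}\tau\Big\}\operatorname{err}(X)\le L(X)\le\frac{\max_{k,l} g_{kl}}g\operatorname{err}(X),\tag{3}$$

where the last inequality needs $S$ to be blockwise constant. For blockwise constant $S$ with equal sizes and equal gaps, the first inequality is an equality, so $L$ is the loss in (1) up to scaling. In that case $L$ is also asymptotic to $\operatorname{err}$ when either is $o(1/r)$. In general, $L(X)<1/(2n)$ forces $X=X_0$.

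**Stochastic Blockmodel (SBM):** The adjacency matrix $A$ is symmetric with zero diagonal, and $A_{ij}\sim\mathrm{Bernoulli}(B_{z_iz_j})$ independently for $i<j$. Take $\hat S=A$ and $S_{ij}=B_{z_iz_j}$, so that $g_{kl}=(B_{kk}+B_{ll})/2-B_{kl}$. With $\rho=\max_{k,l}B_{kl}$, set

$$I=mg^2/\rho,\qquad\chi=\alpha+\log r.$$

**Mixture of subgaussians:** Here $Y_i=\mu_{z_i}+W_i\in\mathbb R^d$. The $W_i$ are independent and satisfy $\mathbb Ee^{\langle u,W_i\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Take $\hat S_{ij}=-\frac12\|Y_i-Y_j\|^2$, so that $-\langle\hat S,X\rangle$ is the $k$-means cost, and $S_{ij}=-\frac12\|\mu_{z_i}-\mu_{z_j}\|^2$. Then $g=\delta^2/2$, where $\delta=\min_{k\ne l}\|\mu_k-\mu_l\|$. Set

$$I=\frac{\delta^4}{8\sigma^2(\delta^2+2\sigma^2d/m)}.$$

We speak of the *Gaussian case* when the $W_i$ are Gaussian and their covariance matrices have a common trace. There we set $\chi=\alpha+\log r$. For all other mixtures we set $\chi=\alpha+\log r+d/m$.

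**Noise level:** We decompose the noise as

$$R_{ij}=y_i+y_j+\kappa\,1(i=j)-\xi_{i,z_j}-\xi_{j,z_i}+K_{ij},\qquad\xi_{i,z_i}=0.\tag{4}$$

The terms in $y$ and $\kappa$ do not affect comparisons within $\mathcal X_r$. The number $\xi_{il}$ is the noise in the margin of point $i$ against cluster $l$, and $K$ is a residual. Put

$$\xi_l(U)=\sum_{i\in U}\xi_{il},\qquad v_U=(\mathrm{Id}-X_0)\mathbf 1_U,\qquad Q(U)=G(U)+\tau\|v_U\|^2.$$

The decomposition has *level* $\omega$ if, for all $U\subseteq[n]$ and $l\in[r]$,

$$|\xi_l(U)|\le\omega\,(\tau+g_l(U)),\qquad|K(U)|\le\omega\,Q(U).\tag{5}$$

Every $R$ has a decomposition of level $3\sqrt r\|R\|_{op}/\tau$ (Lemma 13). In both models above we will obtain the level $C\sqrt{\chi/I}$. Finally, the tails of the margin noise are measured by

$$\Psi_\pm(x)=\frac1{ng}\sum_{i=1}^n\max_l\,(\pm\xi_{il}-xg_{z_il})_+,\qquad x\ge0.$$

## 3 Hyperparameter tuning with known $r$

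We analyze the rule of Fan et al. without modification.

> **Algorithm 1 (MATR).** Run the clustering algorithm at hyperparameters $\lambda_1,\dots,\lambda_T$ to obtain a list $\hat X_1,\dots,\hat X_T\in\mathcal X_r$. Output a member $\hat X$ maximizing $\langle\hat S,\hat X_t\rangle$.

Write $L^*=\min_tL(\hat X_t)$. Our main theorem is deterministic.

**Theorem 1.** *Suppose $g>0$ and $R$ has a decomposition of level $\omega$. Let $a,b,\epsilon\ge0$. If $X,X'\in\mathcal X_r$ satisfy $\langle\hat S,X\rangle\ge\langle\hat S,X'\rangle-\epsilon$, then*

$$(1-b-10\omega)L(X)\le(1+a+10\omega)L(X')+\Psi_+(a)+\Psi_-(b)+\frac{\epsilon}{2ng}.$$

*In particular, for every list, the output of MATR satisfies*

$$(1-b-10\omega)\,L(\hat X)\le(1+a+10\omega)\,L^*+\Psi_+(a)+\Psi_-(b).\tag{6}$$

Most of the noise now affects only the leading constant. The additive term comes from the points whose margin noise exceeds a given fraction of the gap, and in both models these form an exponentially small fraction of the data. The proof is in Appendix A.1.

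The condition $g>0$ cannot be relaxed. If $S$ is blockwise constant, $m_k\geq2$ and $g_{kl}\le0$ for some $l\ne k$, then moving one point from $C_k$ to $C_l$ does not decrease the noiseless criterion.

### 3.1 Hyperparameter tuning for SBM

**Corollary 2.** *Consider the SBM.*

*(i) If $I\ge C\chi$, then with probability at least $1-C/n$, for all lists and all $\eta\in[\sqrt{C\chi/I},1]$,*

$$L(\hat X)\le(1+\eta)L^*+e^{-c\eta^2I}.\tag{7}$$

*(ii) Suppose $B_{kk}=p$ and $B_{kl}=q$ for $k\ne l$, with $q<p\le1/2$, $p/q=O(1)$ and $I/\chi\to\infty$. Put*

$$J=-2m\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big).$$

*For each fixed $\eta>0$ there is a constant $\gamma$, independent of $n$, such that w.h.p., for all lists, $L(\hat X)\le\gamma L^*+e^{-(1-\eta)J}$.*

**Remark 3.**

1. Corollary 2 of Fan et al. requires $I\gg r^2n/m$ and $n\rho\gtrsim\log n$. Part (i) requires $I\gtrsim\alpha+\log r$ and allows bounded expected degrees.
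2. If $I\ge C(\alpha+\log n)$ and the list contains $X_0$, then (7) gives $\hat X=X_0$. So tuning preserves strong consistency.
3. For nearly equal sizes, $e^{-(1+o(1))J}$ is the minimax rate (Zhang and Zhou, 2016). By (ii), MATR attains it whenever some candidate does.
4. For a direct comparison with (1), suppose some candidate has criterion at least $\langle\hat S,X_0\rangle-\epsilon$. Apply Theorem 1 with $X'=X_0$, $b=1/4$ and $a\to\infty$, together with Proposition 15. This gives $\|\hat X-X_0\|_F^2\le4\epsilon/\tau+e^{-cI}$ on the event in (i).

### 3.2 Hyperparameter tuning for mixtures of subgaussians

**Corollary 4.** *Consider the mixture model in any dimension $d$.*

*(i) The statement of Corollary 2(i) holds.*

*(ii) Suppose $I/\chi\to\infty$ and $m\to\infty$. For each fixed $x\in(0,1)$, w.h.p., for all lists,*

$$L(\hat X)\le\frac{1+x}{1-x}\,L^*+e^{-(x^2-o(1))I}.\tag{8}$$

The next result shows that (8) is sharp at every $x$.

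**Proposition 5.** *Let $W_i\sim N(0,\sigma^2\mathrm{Id})$, with equal cluster sizes, $I/\log r\to\infty$ and $I\le\log n$. Fix $x\in(0,1)$ and $1<\gamma<\frac{1+x}{1-x}$. Then w.h.p. there are two clusterings, with losses $(1+o(1))e^{-x^2I}$ and $(\gamma+o(1))e^{-x^2I}$, of which MATR selects the second.*

Applying the proposition at a slightly smaller $x$ shows that the constant in (8) cannot be lowered with the exponent kept fixed. Applying it at a slightly larger $x$ shows that the exponent cannot be raised with the constant kept fixed.

**Remark 6.**

1. Corollary 4 of Fan et al. gives consistency when $\delta^2/\sigma^2\gg r\alpha(\alpha+\min\{r,d\})$, and its proof uses $n\gtrsim d$. Here $\delta^2/\sigma^2\gg\alpha+\log r+d/m$ always suffices, and the Gaussian case needs less in high dimension.
2. Letting $x\to1$ slowly shows that MATR preserves the rate $e^{-(1-o(1))I}$. For isotropic Gaussian noise, $I$ is the minimax exponent in low dimension (Lu and Zhou, 2016), and for two symmetric components in any dimension (Ndaoud, 2022).
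3. The term $\log r$ in $\chi$ is needed by every selection rule. Applied to the list of all partitions, a rule is an estimator with $L^*=0$. For isotropic Gaussian mixtures with $r\geq C$, $n\ge2r$, $d\ge C\log r$ and size ratio at most $3/2$, every estimator has worst-case expected error at least $c$ when $I\le c\log r$ (Even et al., 2024, Theorem 3).
4. The term $\alpha$ is needed by MATR. Take three Gaussian clusters of variance $\sigma^2$ on the line, with sizes $\alpha m,m,m$ and the last two at distance $\delta$, and let $m\to\infty$. Cutting the first at its center lowers the $k$-means cost by $(2/\pi+o_P(1))\sigma^2\alpha m$. Merging the other two raises it by $(1/2+o_P(1))\delta^2m$. So MATR prefers this clustering to $X_0$ when $\lim I<\alpha/(2\pi)$.

### 3.3 Greedy refinement

The trade-off in (8) disappears if the selected clustering is improved locally.

> **Algorithm 2 (MATR with greedy moves).** Start from the output of Algorithm 1. Among all moves of one point to another cluster that leave no cluster empty, make the one that increases $\langle\hat S,X\rangle$ most. Repeat until no move increases it or $n^2$ moves have been made. Output the result $\tilde X$.

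**Theorem 7.** *Assume the conditions of Corollary 2(ii), or those of Corollary 4(ii) with $J:=I$. Then w.h.p., for all lists,*

$$L(\tilde X)\le(1+o(1))\,L^*\cdot1\Big(L^*>\frac m{100n}\Big)+e^{-(1-o(1))J}.$$

For comparison, the analysis of Lloyd's iterations by Lu and Zhou (2016) needs $\delta^2/\sigma^2\gg r^2(1+rd/n)$ to reach the sharp exponent with comparable cluster sizes.

## 4 Hyperparameter tuning with unknown $r$

Now the candidates may have any numbers of clusters. We let $L^*$ be the smallest loss among those with $r$ clusters, and assume there is at least one.

> **Algorithm 3 (penalized MATR).** Given a trace gap $\Delta$, output a candidate maximizing $\langle\hat S,\hat X_t\rangle-\Delta\operatorname{tr}\hat X_t$.

**Theorem 8.** *Suppose $R$ has a decomposition (4) of level $\omega$, and $\Delta=\kappa+\nu\tau$ with $10\omega\le\nu\le1/4$. If*

$$\tfrac32L^*+\Psi_+(\tfrac14)+\Psi_-(\tfrac14)<\frac{\nu m}{4n},$$

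*then the output of Algorithm 3 has exactly $r$ clusters and satisfies (6).*

In our models, $\kappa$ is the common trace of the covariance matrices in the Gaussian case, and $\kappa=0$ otherwise.

**Corollary 9.** *In either model, let $\Delta=\kappa+\nu\tau$ with $C\sqrt{\chi/I}\le\nu\le1/4$. With probability at least $1-C/n$, for every list with $L^*\le\nu m/(16n)$, the output of Algorithm 3 has $r$ clusters and satisfies (7).*

**Remark 10.** For the SBM, the admissible range is $C\sqrt{\rho m\chi}\le\Delta\le\tau/4$. The cross validation result of Fan et al. uses exact recovery at the true $r$, degrees $n\rho\gg\log n$, and candidates with $O(r)$ clusters. None of these is needed here. On the other hand, their trace gap is explicit, while our range depends on model parameters.

## 5 Discussion

We have shown that MATR competes with the best candidate on any list, at signal strengths of the order needed for clustering to be possible when the sizes are comparable. For Gaussian mixtures, its worst-case leading constant is now known at every exponent of the remainder. For the SBM we have the two ends of this trade-off but not the curve between them. We also leave open a data-driven choice of $\Delta$, the exact constants when $I\asymp\log r$, and mixed membership models.

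# Appendix

Appendix A proves the results of Section 3, and Appendix B those of Section 4.

## A Additional results and proofs of results in Section 3

### A.1 Proof of Theorem 1

For a nonempty set $U$, write $n_l=|U\cap C_l|$. Its *anchor* $k$ is the first index maximizing $n_l$, and $n'=|U|-n_k$. In a partition, a point is *misplaced* if its label is not the anchor of its cluster. Let $N=\sum_Un'$ be the number of misplaced points.

**Lemma 11.** *Every nonempty $U$ satisfies*

$$Q(U)\ge g(m+n')\|v_U\|^2,\qquad Q(U)\ge\tau\sum_l\frac{n_l\,|U\triangle C_l|}{m_l}\ge\tau n'.\tag{9}$$

*Every normalized clustering matrix $X$ satisfies*

$$D(X)\ge\sum_U\frac{G(U)}{|U|}\ge\max\{gN,\ \tau(r-\operatorname{tr}X)\},\qquad\sum_U\frac{Q(U)}{|U|}\le2D(X)+\tau(\operatorname{tr}X-r).\tag{10}$$

*The first inequality in (10) is an equality if $S$ is blockwise constant. If $X\in\mathcal X_r$, then (3) holds. If also $D(X)<\tau$, the clusters of $X$ have distinct anchors.*

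*Proof.* We have

$$G(U)\ge g\sum_ln_l(|U|-n_l)\ge g|U|n',\qquad\|v_U\|^2=\sum_l\frac{n_l(m_l-n_l)}{m_l}\le|U|.$$

These give the first inequality in (9). Together with $g\ge\tau/m_l$ they give the second. For $l\ne k$ we have $2n_l\le|U|$, so $|U\triangle C_l|\ge m_l$, which gives the third.

Since $X$ is doubly stochastic and $\langle S,X_0\rangle=\operatorname{tr}S$,

$$D(X)=\sum_{i,j}X_{ij}\Big(\frac{S_{ii}+S_{jj}}2-S_{ij}\Big)\ge\langle G,X\rangle=\sum_U\frac{G(U)}{|U|}\ge gN.$$

Moreover,

$$r-\langle X,X_0\rangle=\sum_U\sum_l\frac{n_l(|U|-n_l)}{|U|\,m_l}\le\frac{\langle G,X\rangle}\tau,\qquad\operatorname{tr}X-\langle X,X_0\rangle=\sum_U\frac{\|v_U\|^2}{|U|}\ge0.$$

This proves (10).

Now let $X\in\mathcal X_r$. Then $\|X-X_0\|_F^2=2(r-\langle X,X_0\rangle)\le2D(X)/\tau$, which is the first part of (3).

If $j$ labels are the anchor of no cluster, then $jm\le N$. Match each of the other $r-j$ labels to one cluster that it anchors. The remaining $j$ clusters contain at most $j\alpha m$ points that are not misplaced. Hence $n\operatorname{err}(X)\le(1+\alpha)N\le4\alpha nL(X)$. In particular, $L(X)<1/(2n)$ gives $N=0$ and $X=X_0$.

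If $D(X)<\tau$, then $N<m$, so $j=0$, the anchors are distinct, and $n\operatorname{err}(X)\le N$. For a cluster $U$ put $s=m_k-n_k$. Then $n'+s\le N$, so

$$\frac{n'}{|U|}\le\frac{N-s}{m-s}\le\frac Nm\le\frac{D(X)}\tau.$$

Since $G(U)\ge2gn_kn'$, we get $D(X)\ge2g(1-D(X)/\tau)N$. This completes the lower bound on $L$ in (3).

The upper bound follows by summing $G(U)/|U|\le2\|G\|_\infty(|U|-n_l)$ over clusters, with $l$ the label matched to $U$. ∎

Define $\Phi(X)=\langle\hat S-\kappa\,\mathrm{Id},X_0-X\rangle/(2ng)$. For a point $i$ in a cluster $U$ with anchor $k$, put $\hat z_i=k$ and $w_i=2n_k/|U|$. The next lemma linearizes the criterion over all partitions, including those far from the truth.

**Lemma 12.** *Suppose the decomposition (4) has level $\omega$. Let $X$ be any normalized clustering matrix and $j=\operatorname{tr}X-r$. Then*

$$\Big|\Phi(X)-L(X)-\frac1{2ng}\sum_iw_i\xi_{i\hat z_i}\Big|\le10\omega L(X)+5\omega\frac{mj}{2n}.$$

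*Consequently, for $a,b\ge0$,*

$$(1-b-10\omega)L(X)-\Psi_-(b)-5\omega\frac{mj}{2n}\le\Phi(X)\le(1+a+10\omega)L(X)+\Psi_+(a)+5\omega\frac{mj}{2n}.\tag{11}$$

*Proof.* Let $\Xi$ be the matrix with entries $\xi_{i,z_{i'}}+\xi_{i',z_i}$. The terms in $y$ have the same inner product with $X$ and $X_0$. Also $\langle\Xi,X_0\rangle=0$, and $\langle K,X_0\rangle=0$ because $Q(C_k)=0$. Therefore

$$\langle R-\kappa\,\mathrm{Id},X_0-X\rangle=\sum_U\frac{\Xi(U)-K(U)}{|U|}.$$

For any set $U$ and any label $k$, write

$$\Xi(U)-K(U)=2n_k\xi_k(U)+\varepsilon_k(U),\qquad\varepsilon_k(U)=2\sum_{l\ne k}n_l\xi_l(U)-K(U).$$

By (5) and $\sum_ln_lg_l(U)=G(U)$,

$$|\varepsilon_k(U)|\le2\omega\big(\tau|U\setminus C_k|+G(U)\big)+\omega Q(U).\tag{12}$$

When $k$ is the anchor, (9) bounds this by $5\omega Q(U)$. Dividing by $|U|$, summing, and using (10) proves the first claim.

Next, $0\le w_i\le2$ and $\sum_{i\in U}w_ig_{z_ik}=2n_kg_k(U)/|U|\le G(U)/|U|$. Hence for $x\ge0$,

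$$\pm\sum_iw_i\xi_{i\hat z_i}\le xD(X)+2ng\Psi_\pm(x).$$

This gives (11). ∎

*Proof of Theorem 1.* The hypothesis says $\Phi(X)\le\Phi(X')+\epsilon/(2ng)$. Apply the lower bound in (11) to $X$ and the upper bound to $X'$, both with $j=0$. ∎

### A.2 The noise level in the two models

For a symmetric matrix $E$, define $h_{il}=E(\{i\},C_l)/m_l$ and $\xi^E_{il}=h_{i,z_i}-h_{il}$.

**Lemma 13.** *Suppose that $|\xi^E_l(U)|\le\omega_1(\tau+g_l(U))$ and $|v_U^TEv_U|\le\omega_2Q(U)$ for all $U,l$. Then for any $f\in\mathbb R^n$, the matrix $E+\operatorname{diag}(f)$ has a decomposition with $\xi=\xi^E$, $\kappa=0$ and level $2\omega_1+\omega_2+\max_i|f_i|/\tau$. One can always take $\omega_1=\sqrt{r/2}\,\|E\|_{op}/\tau$ and $\omega_2=\|E\|_{op}/\tau$.*

*Proof.* Let $\bar E_{kl}=E(C_k,C_l)/(m_km_l)$ and

$$\bar\xi_{kl}=\frac{\bar E_{kk}+\bar E_{ll}}2-\bar E_{kl}=\frac{\xi^E_l(C_k)}{2m_k}+\frac{\xi^E_k(C_l)}{2m_l}.$$

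Then $|\bar\xi_{kl}|\le2\omega_1g_{kl}$. The matrix $(\mathrm{Id}-X_0)E(\mathrm{Id}-X_0)$ has entries $E_{ij}-h_{i,z_j}-h_{j,z_i}+\bar E_{z_iz_j}$. So with $y_i=h_{i,z_i}-\bar E_{z_iz_i}/2+f_i/(2m_{z_i})$, the residual in (4) satisfies

$$K(U)=v_U^TEv_U+\sum_{k,l}n_kn_l\bar\xi_{kl}+\sum_{i\in U}f_i\Big(1-\frac{|U|}{m_{z_i}}\Big).$$

In absolute value, the three terms are at most $\omega_2Q(U)$, $2\omega_1G(U)$ and $\max_i|f_i|\,Q(U)/\tau$. The last bound uses (9) and $\big|m_l-|U|\big|\le|U\triangle C_l|$.

For the final claim, put $s=|U\setminus C_l|$. Then

$$|\xi_l^E(U)|=\Big|\sum_{k\ne l}\mathbf 1_{U\cap C_k}^TE\Big(\frac{\mathbf 1_{C_k}}{m_k}-\frac{\mathbf 1_{C_l}}{m_l}\Big)\Big|\le\|E\|_{op}\sqrt{2rs/m},$$

while $\tau+g_l(U)\ge2g\sqrt{ms}$ and $Q(U)\ge\tau\|v_U\|^2$. ∎

We now fix the decompositions used in the two models.

- For the SBM, let $E=A-\mathbb EA$ and $f_i=-B_{z_iz_i}$. Then $R=E+\operatorname{diag}(f)$, and we use $\xi=\xi^E$.
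- For the mixture, let $E_{ij}=\langle W_i,W_j\rangle1(i\ne j)$, $f_i=\|W_i\|^2-\kappa$ and $\xi'_{il}=\langle W_i,\mu_{z_i}-\mu_l\rangle$, with $\kappa$ as in Section 4. Then
$$R_{ij}=E_{ij}+(f_i+\kappa)1(i=j)-\xi'_{i,z_j}-\xi'_{j,z_i}-\tfrac12\|W_i\|^2-\tfrac12\|W_j\|^2.$$
We use $\xi=\xi^E+\xi'$ and the residual $K$ of Lemma 13.

The definitions of $I$ give

$$\text{SBM: }\ \frac\rho m=\frac{g^2}I,\quad I\le mg\le m\rho;\qquad\qquad\text{mixture: }\ \sigma^2g+\frac{\sigma^4d}m=\frac{g^2}{4I}.\tag{13}$$

**Lemma 14.** *For a deterministic matrix $M$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$|\langle M,E\rangle|\le\begin{cases}C\big(\sqrt{\rho t}\,\|M\|_F+t\|M\|_\infty\big)&\text{for the SBM},\\ C\sigma^2\|M\|_F\big(\sqrt{dt}+t\big)&\text{for the mixture}.\end{cases}$$

*Proof.* The first bound is Bernstein's inequality. The second follows from the usual decoupling argument. If $V$ is a uniformly random subset of $[n]$, then $\langle M,E\rangle=4\,\mathbb E_V\sum_{i\in V,j\notin V}M_{ij}\langle W_i,W_j\rangle$.

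For fixed $V$, this sum is linear in each of the two groups of vectors. Its moment generating function can therefore only increase when we replace one group, and then the other, by independent $N(0,\sigma^2\mathrm{Id})$ vectors. At $4\theta$, the Gaussian value is $\prod_j(1-16\theta^2\sigma^4s_j^2)^{-d/2}$, where the $s_j$ are the singular values of the $V\times V^c$ block of $M$. Jensen's inequality now gives

$$\log\mathbb Ee^{\theta\langle M,E\rangle}\le16d\theta^2\sigma^4\|M\|_F^2\qquad\text{whenever }32\theta^2\sigma^4\|M\|_F^2\le1.$$

Chernoff's bound finishes the proof. ∎

**Proposition 15.** *In either model, suppose $I\ge C\chi$. With probability at least $1-C/n$, the decomposition above has level $C\sqrt{\chi/I}$, and $\Psi_\pm(x)\le e^{-cx^2I}$ for all $x\in[\sqrt{C\chi/I},1]$.*

*Proof.* Let $H(s)=s\log(en/s)$, with $H(0)=0$. This function increases on $[0,n]$, and $\sum_{j\le s}\binom nj\le e^{H(s)}$. Since $\log(en/m)\le\log(e\alpha r)\le\chi$, we have

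$$\log n\le H(1)\le H(m)\le m\chi,\qquad H(s)\le(m+s)\chi.$$

**Step 1: margins.** Points of $C_l$ contribute nothing to $\xi_l$ or $g_l$, so consider $U\subseteq[n]\setminus C_l$. Suppose first that $s=|U|\in[1,m]$. Then $\xi_l^E(U)=\langle M,E\rangle$ with $\|M\|_F^2\le2s/m$ and $\|M\|_\infty\le1/m$. In the mixture, $\xi'_l(U)$ is subgaussian with variance proxy $2\sigma^2g_l(U)$.

Apply Lemma 14 and the subgaussian tail bound with $t=4H(s)$. A union bound over $l$ and $U$ costs at most $4r\sum_se^{-3H(s)}\le4/n$. By (13) and $gs\le g_l(U)$, both quantities are then bounded in absolute value by $C\big(\sqrt{g_l(U)gH(s)/I}+gH(s)/I\big)$. So for a universal constant $c_1$ and all $x\in(0,1]$,

$$|\xi_l^E(U)|+|\xi'_l(U)|\le x\,g_l(U)+\frac{c_1gH(s)}{xI},\tag{14}$$

where $\xi'=0$ for the SBM.

Split a general $U\subseteq[n]\setminus C_l$ into at most $1+|U|/m$ pieces of size at most $m$. Applying (14) to each with $x=\sqrt{\chi/I}$ gives

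$$|\xi^E_l(U)|+|\xi'_l(U)|\le(1+c_1)\sqrt{\chi/I}\,(\tau+g_l(U)).$$

Next apply (14) with $x/2$ in place of $x$. For a piece of size $s$,

$$\pm\xi_l(U)-xg_l(U)\le g\Big(\frac{2c_1H(s)}{xI}-\frac{xs}2\Big)\le\frac{2c_1gn}{xI}e^{-x^2I/(4c_1)},$$

where the last step maximizes over real $s>0$. For each $l$, the set $\{i:\pm\xi_{il}>xg_{z_il}\}$ splits into at most $2n/m$ such pieces. Summing over the pieces and over $l$, and using $rn/m\le e^{2\chi}$, we get

$$\Psi_\pm(x)\le\frac{4c_1}{xI}e^{2\chi-x^2I/(4c_1)}\le e^{-x^2I/(8c_1)}\qquad\text{if }x^2I\ge16c_1\chi.$$

**Step 2: the quadratic term.** There are at most $2^{\alpha m}\binom ns\le e^{2(m+s)\chi}$ sets $U$ with a given anchor and $n'=s$. Apply Lemma 14 to $M=v_Uv_U^T$ with $t=5(m+s)\chi$. The union bound costs at most $2rne^{-3m\chi}\le2/n$. Here $\|M\|_F=\|v_U\|^2$ and $\|M\|_\infty\le1$. By the first inequality in (9), when $v_U\neq0$,

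$$\frac{|v_U^TEv_U|}{Q(U)}\le\frac Cg\times\begin{cases}\sqrt{\rho\chi/m}+\chi/\|v_U\|^2&\text{for the SBM},\\ \sigma^2\sqrt{d\chi/m}+\sigma^2\chi&\text{for the mixture}.\end{cases}$$

By (13), this is at most $C\sqrt{\chi/I}$, except possibly for the SBM with $\|v_U\|^2<m$.

**Step 3: the SBM with $\|v_U\|^2<m$.** Let $w=\mathbf 1_U-\sum_{l:\,n_l>m_l/2}\mathbf 1_{C_l}\in\{0,\pm1\}^n$. Its support has size

$$s=\sum_l\min(n_l,m_l-n_l)\le2\|v_U\|^2<2m.$$

Also $v_U=w-X_0w$, and the entries of $X_0w$ are at most $\min(1,s/m)$ in absolute value. So $M=v_Uv_U^T-ww^T$ has $\|M\|_F\le2s$ and $\|M\|_\infty\le3s/m$.

There are at most $2^{2m}e^{H(2m)}\le e^{5m\chi}$ such vectors $w$. Apply Lemma 14 with $t=6m\chi$ and use $\rho m\ge\chi$. With probability at least $1-2/n$, all of them satisfy $|\langle M,E\rangle|\le Cs\sqrt{\rho m\chi}$.

It remains to bound $w^TEw=2E(V_+)+2E(V_-)-E(V_+\cup V_-)$, where $V_\pm=\{i:w_i=\pm1\}$. Consider any set $V$ of size $j\in[1,2m]$. Put $\beta=\log(2em/j)\ge1$ and $\theta=\sqrt{\chi/(\rho m)}\le1$. Since $E(V)/2$ is a sum of at most $j^2/2$ independent centered Bernoulli variables,

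$$\log\mathbb Ee^{\pm\theta\beta E(V)/2}\le\frac{\rho j^2}2(e^{\theta\beta}-1-\theta\beta)\le\frac{\rho j^2}2\theta^2e^\beta=ej\chi.$$

As $H(j)\le j(\beta+\chi)\le2j\chi\beta$, it follows that

$$\mathbb P\big(|E(V)|>18j\sqrt{\rho m\chi}\big)\le2e^{-6j\chi\beta}\le2e^{-3H(j)}.$$

The union bound over $V$ costs at most $2/n$. Since $\sqrt{\rho m\chi}=\tau\sqrt{\chi/I}$, we conclude that

$$|v_U^TEv_U|\le Cs\tau\sqrt{\chi/I}\le C\sqrt{\chi/I}\,Q(U).$$

**Step 4: the diagonal.** For the SBM, $|f_i|\le\rho\le\sqrt{\rho m\chi}$. For the mixture we use two standard bounds, each valid with probability at least $1-2e^{-t}$. In the Gaussian case, $|f_i|\le C\sigma^2(\sqrt{dt}+t)$ (Laurent and Massart, 2000). In general, $\|W_i\|^2\le C\sigma^2(d+t)$ (Hsu, Kakade and Zhang, 2012).

Take $t=2\log n\le2m\chi$, and recall that $d\le m\chi$ outside the Gaussian case. By (13), in all cases $\max_i|f_i|\le C\tau\sqrt{\chi/I}$ with probability at least $1-2/n$. Lemma 13 and the bound on $\xi'$ from Step 1 now give the stated level. ∎

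From now on, $\omega=C\sqrt{\chi/I}$ denotes this deterministic level whenever we work in one of the two models.

### A.3 Proof of Corollary 2

For (i), apply Theorem 1 and Proposition 15 with $a=b=\eta/8$. For $C$ large, $10\omega\le\eta/8$. The leading constant is then at most $(1+\eta/4)/(1-\eta/4)\le1+\eta$, and the remainder is at most $e^{-c\eta^2I}$.

For (ii), put $t=\frac12\log\frac{p(1-q)}{q(1-p)}$. The assumptions give $t\asymp g/p$ and $J\asymp I\asymp mtg$. Let $\phi_p(u)=\log(1-p+pe^u)-pu$, which is convex, nonnegative and zero at $0$. For $i\in C_k$ and $l\ne k$,

$$\log\mathbb Ee^{-mt\xi_{il}}\le m_k\phi_p\Big(-\frac{mt}{m_k}\Big)+m_l\phi_q\Big(\frac{mt}{m_l}\Big)\le m\big(\phi_p(-t)+\phi_q(t)\big)=mtg-J.$$

Since $\phi_p(u)\le pu^2$ for $|u|\le1$, we also have $\log\mathbb Ee^{(mg/p)\xi_{il}}\le2I$. The inequality $u_+\le e^{\theta u}/\theta$, valid for $\theta>0$, gives

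$$\mathbb E\Psi_-(b)\le\frac r{mtg}e^{-J+(1-b)mtg},\qquad\mathbb E\Psi_+(a)\le\frac rIe^{-(a-2)I}.$$

Here $\log r=o(J)$. By Markov's inequality, for every fixed $\eta>0$ there are constants $a>0$ and $b\in(0,1)$ such that

$$\Psi_+(a)+\Psi_-(b)\le e^{-(1-\eta/2)J}\quad\text{w.h.p.}\tag{15}$$

Since $\omega\to0$, the claim follows from (6). ∎

### A.4 Proof of Corollary 4

Part (i) has the same proof as Corollary 2(i).

For (ii), let $i\in C_k$ and $l\ne k$. Then $\xi_{il}=\langle W_i,\mu_k-\mu_l+Z\rangle$, where

$$Z=\frac1{m_k}\sum_{j\in C_k\setminus\{i\}}W_j-\frac1{m_l}\sum_{j\in C_l}W_j$$

is independent of $W_i$ and subgaussian with variance proxy $2\sigma^2/m$. Replace $W_i$ and then $Z$ by Gaussian vectors, as in Lemma 14. If $s=2\theta^2\sigma^4/m<1$, this gives

$$\log\mathbb Ee^{\pm\theta\xi_{il}}\le-\frac d2\log(1-s)+\frac{\theta^2\sigma^2g_{kl}}{1-s}\le\frac{\theta^2(\sigma^2g_{kl}+\sigma^4d/m)}{1-s}\le\frac{\theta^2g\,g_{kl}}{4I(1-s)},$$

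where the last step uses (13) and $g_{kl}\ge g$.

For $x\in(0,1]$ take $\theta=2xI/g$. By (13), $\theta\le1/(2\sigma^2)$, so $s\le1/(2m)$. Hence

$$\log\mathbb Ee^{\theta(\pm\xi_{il}-xg_{kl})}\le\frac{g_{kl}}gx^2I\Big(\frac1{1-s}-2\Big)\le-\Big(1-\frac1m\Big)x^2I,$$

and so

$$\mathbb E\Psi_\pm(x)\le\frac r{2xI}e^{-(1-1/m)x^2I}.$$

Use this bound at $a=b=x-10\omega$. Markov's inequality and (6) give (8). The same bound shows that (15) holds for mixtures, with $J=I$. ∎

### A.5 Proof of Proposition 5

Relabel so that $g_{12}=g$. Choose $0<x_1<x_2<x$ with $\gamma<(1+x_1)/(1-x_1)$. Put $s_1=\lceil ne^{-x^2I}\rceil$ and $s_2=\lceil\gamma s_1\rceil$. The assumptions give $m=ne^{-o(I)}=n^{1-o(1)}$, $s_1\to\infty$ and $s_2=o(m)$.

We first show that w.h.p. $C_1$ contains at least $s_2$ points with $\xi_{i2}\ge x_1g$, and at least $s_2$ with $\xi_{i2}\le-x_1g$. Fix $V\subset C_1$ of size $\lceil m/I\rceil$. For $i\in V$, write $\xi_{i2}=\langle W_i,u\rangle+\zeta_i$, where

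$$u=\mu_1-\mu_2+\frac1m\sum_{j\in C_1\setminus V}W_j-\frac1m\sum_{j\in C_2}W_j,\qquad\zeta_i=\frac1m\sum_{j\in V}E_{ij}.$$

The vector $u$ is $N(\mu_1-\mu_2,h\sigma^2\mathrm{Id})$ with $h=(2-o(1))/m$. Thus $\mathbb E\|u\|^2=2g+h\sigma^2d$ and $\operatorname{Var}\|u\|^2\le4h\sigma^2\,\mathbb E\|u\|^2$. By Chebyshev's inequality and (13), $\sigma^2\|u\|^2=(1+o_P(1))g^2/(2I)$.

Given $u$, the variables $\langle W_i,u\rangle$, $i\in V$, are independent $N(0,\sigma^2\|u\|^2)$. So the number exceeding $x_2g$ is conditionally binomial with mean $ne^{-(x_2^2+o_P(1))I}\gg s_2$. It is therefore at least $2s_2$ w.h.p. The same holds for the number below $-x_2g$.

Lemma 14, with $\|M\|_F^2\le2/(mI)$ and $t=I$, gives $|\zeta_i|\le Cg/\sqrt I$ except with probability $2e^{-I}$. The expected number of exceptions is at most $2ne^{-I}=o(s_2)$. This proves the claim.

Form $X_1$ from the truth by moving $s_1$ points with $\xi_{i2}\ge x_1g$ from $C_1$ to $C_2$. Form $X_2$ by moving instead $s_2$ points with $\xi_{i2}\le-x_1g$. Then $L(X_j)=\frac{s_j}n\cdot\frac m{m+s_j}$, so the losses are as stated. The first claim of Lemma 12 gives

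$$\Phi(X_1)\ge(1+x_1-10\omega)L(X_1),\qquad\Phi(X_2)\le(1-x_1+10\omega)L(X_2).$$

Since $\omega\to0$ and $\gamma(1-x_1)<1+x_1$, we have $\Phi(X_2)<\Phi(X_1)$ for large $n$. So MATR selects $X_2$. ∎

### A.6 Proof of Theorem 7

**Lemma 16.** *Let $S$ be blockwise constant, let $R$ have a decomposition of level $\omega$, and let $X\in\mathcal X_r$ satisfy $0<D(X)\le\tau/8$. For a misplaced point $i$, let $X^i$ be obtained by moving $i$ to the cluster with anchor $z_i$. Then $X^i\in\mathcal X_r$, and for $b\in[0,1]$,*

$$\sum_{i\text{ misplaced}}\langle\hat S,X^i-X\rangle\ge\Big(\frac{1-b}2-C\omega\Big)D(X)-4ng\,\Psi_-(b).$$

*Proof.* By Lemma 11, the anchors are distinct and $1\le N\le m/8$. For the cluster $U$ with anchor $k$, put

$$U_0=U\cap C_k,\qquad P=U\setminus C_k,\qquad V=C_k\setminus U,\qquad u=|U|.$$

Then $u\ge|U_0|\ge7m_k/8\ge7$ and $|P|,|V|\le u/7$. In particular, no single move empties a cluster.

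Let $F=G+\Xi-K$. By the proof of Lemma 12, $\langle\hat S,X_0-X'\rangle=\langle F,X'\rangle$ for all $X'\in\mathcal X_r$. Each move removes a point from one cluster and adds it to another. Expanding the quadratic forms, the removals from $U$ contribute

$$\sum_{i\in P}\Big[\frac{F(U)}u-\frac{F(U\setminus\{i\})}{u-1}\Big]=\frac1{u-1}\Big[\frac{|U_0|}uF(U)-F(U_0)+F(P)-\sum_{i\in P}F_{ii}\Big],$$

and the additions to $U$ contribute

$$\sum_{i\in V}\Big[\frac{F(U)}u-\frac{F(U\cup\{i\})}{u+1}\Big]=\frac1{u+1}\Big[\Big(1+\frac{|V|}u\Big)F(U)-F(U\cup V)+F(V)-\sum_{i\in V}F_{ii}\Big].$$

Put $t=g_k(P)+\xi_k(P)$. On the five sets $U$, $U\cup V$, $P$, $U_0$, $V$, the function $F-\varepsilon_k$ takes the respective values

$$2|U_0|t+G(P),\qquad2m_kt+G(P),\qquad G(P),\qquad0,\qquad0.$$

Their total contribution is at least $2\vartheta t+G(P)/u$, where

$$\vartheta=\frac{|U_0|^2}{u(u-1)}-\frac{|V||P|}{u(u+1)}\in\Big[\frac12,2\Big].$$

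Let $\psi=\sum_{i\in P}(-\xi_{ik}-bg_{z_ik})_+$, so that $t\ge(1-b)g_k(P)-\psi$. Since $G(U)/u\le2g_k(P)+G(P)/u$, this contribution is at least $\frac{1-b}2G(U)/u-4\psi$.

It remains to bound the terms $\varepsilon_k$ and $F_{ii}$. Each of the five sets $U'$ satisfies

$$|U'\setminus C_k|\le|P|,\qquad G(U')\le G(U\cup V)\le\tfrac87G(U),\qquad\|v_{U'}\|^2\le|P|+|V|.$$

Also $|F_{ii}|=|K_{ii}|\le\omega\tau$. By (12), these terms contribute at most $C\omega\big(G(U)/u+g(|P|+|V|)\big)$ in absolute value.

Finally sum over $U$, using $\sum_UG(U)/u=D(X)$ and $\sum_U(|P|+|V|)=2N\le2D(X)/g$. ∎

*Proof of Theorem 7.* Work on the event of Proposition 15. Every iterate has criterion at least that of every candidate, so it satisfies (6) and (7).

If $L^*>m/(100n)$, use (7) with $\eta=(\chi/I)^{1/4}\to0$. The remainder is $e^{-c\sqrt{\chi I}}=o(e^{-\chi})=o(L^*)$, so $L(\tilde X)\le(1+o(1))L^*$.

Now suppose $L^*\le m/(100n)$. For large $n$, we have $10\omega\le1/4$ and $\Psi_\pm(1/4)\le m/(200n)$. By (6) with $a=b=1/4$, every iterate has $L\le m/(20n)$, and hence $D\le\tau/8$. By (11), the total increase of the criterion along the run is then at most $\tau$.

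Fix $\eta>0$ and take $a,b$ as in (15). Suppose an iterate $X$ has $L(X)>16\Psi_-(b)/(1-b)$. For large $n$, the sum in Lemma 16 is at least $(1-b)D(X)/4$. It has $N\le D(X)/g$ terms, so the best move gains at least $(1-b)g/4$. Such a gain can occur at most $4m/(1-b)<n^2$ times.

Hence some iterate $X'$ has $L(X')\le16\Psi_-(b)/(1-b)$. Applying Theorem 1 to $\tilde X$ and $X'$, and using (15), gives $L(\tilde X)=O(e^{-(1-\eta/2)J})$ w.h.p., uniformly over lists. Since $\eta$ is arbitrary, the theorem follows. ∎

## B Proofs of results in Section 4

### B.1 Proof of Theorem 8

Algorithm 3 minimizes $\Phi_\nu(X)=\Phi(X)+\nu mj/(2n)$, where $j=\operatorname{tr}X-r$. By (11) with $b=1/4$, and since $10\omega\le1/4$,

$$\Phi_\nu(X)+\Psi_-(\tfrac14)\ge\tfrac12L(X)+(\nu-5\omega)\frac{mj}{2n}.$$

If $j\ge1$, the right side is at least $\nu m/(4n)$. If $j\le-1$, then (10) gives $L(X)\ge m|j|/(2n)$, so the right side is at least $(\frac12-\nu)\frac m{2n}\ge\frac{\nu m}{4n}$.

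On the other hand, (11) shows that the best candidate with $r$ clusters has

$$\Phi_\nu\le\tfrac32L^*+\Psi_+(\tfrac14)<\frac{\nu m}{4n}-\Psi_-(\tfrac14).$$

So the output has $r$ clusters. It maximizes $\langle\hat S,\cdot\rangle$ among such candidates, and Theorem 1 applies. ∎

### B.2 Proof of Corollary 9

The condition on $\nu$ implies $I\ge16C^2\chi$. For $C$ large, on the event of Proposition 15, we have $10\omega\le\nu$ and

$$\Psi_\pm(\tfrac14)\le e^{-cI}\le\frac{e^{-\chi}}{16\sqrt I}\le\frac{\nu m}{16n}.$$

The hypothesis of Theorem 8 holds because $\frac3{32}+\frac2{16}<\frac14$. Inequality (7) follows as in Appendix A.3. ∎
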